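\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\lit}{\ell^{\star}_{\mathrm{it}}}

\title{A Simple Converse for Secure Decentralized Pliable Index Coding
with Circular Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits secure decentralized Pliable Index CODing (PICOD) with circular side information. Each of $m$ users holds $s$ cyclically consecutive messages out of $m$ and broadcasts a function of them. It must decode one new message without error and learn nothing about any other individual message that it lacks. The main theorem of Liu and Tuninetti states that the optimal code-length is $m/s$ if $m-s$ divides $m$, and that linear codes need length at least $3m/(2s)$ otherwise. We derive both lower bounds from one count, based on the fact that all users have the same uncertainty about the codeword. The proof uses only basic properties of entropy, so it also covers nonlinear codes. We complete the proof of the theorem by verifying its upper bounds, which in the non-divisible case require even $m$ and $s\geq 3$.
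\end{abstract}

\section{Introduction}

In Index Coding (IC), a transmitter broadcasts over a noiseless link to users who each hold some messages and request another~\cite{ic}. One seeks the shortest broadcast that meets all requests. The problem treated here changes this model in three ways.

\paragraph{Pliability}
In Pliable Index CODing (PICOD), introduced by Brahma and Fragouli~\cite{picod}, a user accepts any message that it does not yet hold. A converse must therefore cover every assignment of messages to users. Liu and Tuninetti~\cite{tight} proved tight converses for several families, including circular-arc side information.

\paragraph{Decentralized Communication}
Without a central transmitter, each transmission must be computed from one user's side information. Porter and Wootters~\cite{embedded} showed that this costs at most a factor of two for linear IC. The pliable version was studied in~\cite{decentralized}.

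\paragraph{Secure Communication}
Sasi and Rajan~\cite{sasi} considered users who hold $s$ consecutive messages out of $m$ on a circle and may decode only one more. With a central transmitter and $s<m/2$, the best scalar linear codes have length about $m/(2s)$~\cite{private}.

Liu and Tuninetti~\cite{source} combined the three features. Their main result~\cite[Theorem~2]{source} gives the optimal length $m/s$ when $m-s$ divides $m$. In the other cases it gives the lower bound $3m/(2s)$ for linear codes, with upper bounds for even $m$. Their converse follows a chain of vectors in the row space of the generator matrix around the circle, and then counts the users that each row can serve. It imports the divisible case from~\cite{decentralized} and a proposition excluding uncoded messages from~\cite{private}. We know of no other proof. The sequel~\cite{sequel} adds schemes and an infeasible case, and quotes the bound $3m/(2s)$ for $m>2s$. The recent work~\cite{target} concerns a different side information structure.

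{\bf Contribution and Paper Organization:}
We give a self-contained proof of~\cite[Theorem~2]{source}. The converse rests on three observations.
\begin{enumerate}
\item All users have the same uncertainty $\rho$ about the codeword, and hence the same information $f$ about it.
\item Let $n$ users decode the message just before their side information. They cut the circle into $n$ groups, and the transmissions of a group have entropy at most $f$.
\item Double counting gives $n(m-s)/m\leq\rho$. This improves by $1/2$ unless some message is decoded by all users who lack it.
\end{enumerate}
One computation then yields $m/s$ without the extra $1/2$ and $3m/(2s)$ with it. The exception in the third item forces $m\leq2s$ and is settled by the same lemmas. No generator matrix, chain or imported result is needed, and linearity is never used.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:converse} and~\ref{sec:achievability} prove the lower and upper bounds of Theorem~\ref{thm:main}. Section~\ref{sec:infeasible} deduces Theorem~\ref{thm:infeasible}.

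\section{System Model}
\label{sec:model}

We write $[a:b]:=\{a,\ldots,b\}$ and $[b]:=[1:b]$. Message and user indices lie in $\mathbb{Z}_m$. For $T\subseteq\mathbb{Z}_m$, $T^c$ is its complement and $W_T:=(w_y)_{y\in T}$. We abbreviate $T\setminus\{y\}$ and $T\cup\{y\}$ to $T\setminus y$ and $T\cup y$. The model is that of~\cite{source}.
\begin{enumerate}
\item The messages $w_1,\ldots,w_m$ are independent and uniform on $\{0,1\}^\kappa$.
\item User $u_i$ holds $W_{A_i}$, where $A_i:=[i:i+s-1]$ and $s\in[m-1]$. It lacks $t:=m-s$ messages.
\item User $u_i$ broadcasts a function $x_i$ of $W_{A_i}$, of $\kappa\ell_i$ bits. The codeword is $x:=(x_1,\ldots,x_m)$ and its length is $\ell:=\sum_i\ell_i$.
\item The code is \emph{valid} if for each $i$ there is $d_i\notin A_i$ with
\begin{align*}
H(w_{d_i}\mid x,W_{A_i})&=0,\\
I(w_y;x,W_{A_i})&=0,\quad\forall y\notin A_i\cup d_i.
\end{align*}
These are the decoding and security constraints.
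\item The infimum of $\ell$ over all $\kappa$ and all valid codes is $\lit$. The infimum over codes that are linear in the message bits is $\ell^\star$. An empty infimum is $\infty$.
\end{enumerate}

\section{Main results and Discussion}
\label{sec:main}

\begin{thm}[\bf Bounds on the code-length]
\label{thm:main}
If $m/(m-s)\in\mathbb{Z}$, then $\lit=\ell^\star=m/s$. Otherwise
\begin{align*}
\frac{3m}{2s}\leq\lit\leq\ell^\star,
\end{align*}
and, if also $s\geq3$,
\begin{align*}
\ell^\star\leq
\begin{cases}
\frac{3m}{2s}, & m/(2s)\in\mathbb{Z},\\
\frac{m}{2}+2-\lceil\frac{s}{2}\rceil, & m\text{ even}.
\end{cases}
\end{align*}
\end{thm}

\begin{thm}[\bf Infeasible cases]
\label{thm:infeasible}
No valid code, linear or not, exists if $s=1$ and $m\geq3$, if $s=2$ and $m\geq5$, or if $m$ is odd and $s\in\{3,m-2\}$.
\end{thm}

We compare these statements with earlier work.
\begin{itemize}
\item Theorem~\ref{thm:main} is~\cite[Theorem~2]{source} with the lower bound extended to all codes. The condition $s\geq3$ is implicit there. It is necessary, since the non-divisible cases with $s\leq2$ are infeasible.

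\item The list in Theorem~\ref{thm:infeasible} is that of~\cite[Theorem~1]{source}, where the cases $s=2,3$ were left open for unrestricted encoders.

\item Our proof avoids a step of~\cite{source} that can fail when $m<2s$. Section~V there uses $(s+1)\ell\geq m+\sum_i b_i$, where transmission $i$ spans an arc of $b_i$ messages. For $(m,s)=(14,9)$, consider the code
\begin{align*}
\textstyle\sum_{y=-2}^{2}w_y,\qquad w_0+w_7,\qquad\sum_{y=5}^{9}w_y.
\end{align*}
A user lacking $w_0$ learns $w_0$ and one sum of at least two other unknown messages. The user lacking $W_{[1:5]}$ learns $w_5$ and $w_1+w_2$. All other users are symmetric to these, so the code is valid. Yet the inequality reads $30\geq32$. By Theorem~\ref{thm:main}, the bound stated in~\cite{source} is nevertheless true throughout its range.
\end{itemize}

\section{Converse bound}
\label{sec:converse}

Fix a valid code and define the \emph{rank} of $T\subseteq\mathbb{Z}_m$ by
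\begin{align*}
h(T):=H(x\mid W_{T^c})/\kappa.
\end{align*}
For a scalar linear code, this is the rank of the columns indexed by $T$. We bound $R:=h(\mathbb{Z}_m)\leq\ell$ from below.

We have $h(\emptyset)=0$ and, for $y\in T$,
\begin{align*}
h(T)-h(T\setminus y)=1-H(w_y\mid x,W_{T^c})/\kappa.
\end{align*}
This increment lies in $[0,1]$ and does not increase as $T$ grows. Thus $h$ is monotone and submodular, as is standard for entropies~\cite{fujishige}. It follows that the \emph{closure} $\cl(T):=\{y:h(T\cup y)=h(T)\}$ grows with $T$ and has rank $h(T)$, and that nested sets of equal rank have the same closure.

The \emph{window} of a user is the set of indices it lacks. The windows are the arcs $B_y:=[y-t+1:y]$. Let $d(B)$ be the index decoded by the user with window $B$. Validity says that, for $y\in B$,
\begin{align}
h(B)-h(B\setminus y)=
\begin{cases}1,&y=d(B),\\0,&y\neq d(B).\end{cases}
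\label{eq:valid}
\end{align}
We keep track of the indices decoded from the first or the last place of a window:
\begin{align*}
F:=\{y:d(B_{y+t-1})=y\},\qquad L:=\{y:d(B_y)=y\}.
\end{align*}
These sets were suggested by the span endpoints of tail-biting trellis theory~\cite{kv}, from which we need no result.

\paragraph{Equal Ranks}
The first claim below is the `mimicking' argument of~\cite{private,source}.

\begin{lem}
\label{lem:equal}
We have $y\in L$ if and only if $y-t\in F$. All windows have the same rank $\rho\geq1$, and $\cl(B_{y-1})=\cl(B_y)$ for $y\notin L$. If $t\nmid m$, then $\rho\geq2$.
\end{lem}
\begin{IEEEproof}
If $d(B_y)=y$, then after decoding this user knows all the side information of the user with window $B_{y-1}$, and can compute that user's message too. Security forces $d(B_{y-1})\notin B_y$, that is, $d(B_{y-1})=y-t$. The reverse implication is symmetric.

By~\eqref{eq:valid}, the ranks of $B_{y-1}$ and $B_y$ therefore exceed that of $B_{y-1}\cap B_y$ by the same amount, namely $1$ if $y\in L$ and $0$ otherwise. This proves the second claim.

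Let $D$ be the set of decoded indices. Every window meets $D$, and $\sum_B|B\cap D|=t|D|$. If $t\nmid m$, some window $B$ thus contains an index $y\in D\setminus d(B)$. By~\eqref{eq:valid} and submodularity $h(\{y\})=1$, so $\rho=1+h(B\setminus d(B))\geq2$.
\end{IEEEproof}

\paragraph{What the Users Can Send}
Put $n:=|L|$ and $f:=R-\rho$. Cut the cyclic list of windows just before each $B_y$ with $y\in L$. This leaves $\max(n,1)$ \emph{runs}, and the windows in a run share one closure. The next lemma is the only place where decentralization is used.

\begin{lem}
\label{lem:send}
If $T$ lies in the closures of all but at most $k$ runs, then $h(T)\leq kf$. Moreover,
\begin{align}
|L\cap A_i|\geq f>0\ \text{ for all }i,\qquad R\leq nf.
\label{eq:send}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $u_i$ have window $B$ in a run with closure $K$. Since $x_i$ is a function of $W_{B^c}$,
\begin{align*}
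H(x_i\mid W_{K^c})&\leq I(x;W_{K\setminus B}\mid W_{K^c})\\
&=\kappa\,(h(K)-h(B))=0.
\end{align*}
So all transmissions of the run are functions of $W_{K^c}$. Their joint entropy is at most $I(x;W_{K^c})=\kappa f$, and $W_{T^c}$ determines them if $T\subseteq K$. Summing over the runs gives $h(T)\leq kf$. In particular $1\leq R\leq\max(n,1)f$, so $f>0$.

Now start from the window $A_i^c$ and add $i,i+1,\ldots,i+s-1$ in turn. The rank grows by $f$ in total. Once $y$ is added the set contains $B_y$, so by~\eqref{eq:valid} the increment is $0$ unless $y\in L$. Hence $f\leq|L\cap A_i|$, and so $n\geq1$.
\end{IEEEproof}

\paragraph{Counting in a Window}
Call an index $z$ \emph{universal} if $d(B)=z$ for every window $B$ containing $z$. The first claim below is a form of the acyclic bound of~\cite{ic}. The second is the source of the factor $3/2$.

\begin{lem}
\label{lem:count}
For every window $B$, both $|F\cap B|$ and $|L\cap B|$ are at most $\rho$. If $d(B)$ is not universal, one of them is at most $\rho-1$.
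\end{lem}
\begin{IEEEproof}
Let $C$ be an initial segment of a window, and $U$ a subset of the rest of that window. Add the elements of $C$ to $U$ from last to first. Once $y$ is added, the set still lies in the window starting at $y$. By~\eqref{eq:valid} the increment is $1$ if $y\in F$. Thus
\begin{align}
h(C\cup U)\geq h(U)+|F\cap C|.
\label{eq:peel}
\end{align}
Taking $C=B$ gives $|F\cap B|\leq\rho$. Reflecting the circle exchanges $F$ and $L$, so also $|L\cap B|\leq\rho$.

Suppose that $z=d(B)$ lies in a window $B'$ with $d(B')\neq z$. Up to reflection, there are consecutive arcs $C_1,C_2,C_3$ with $B=C_1\cup C_2$, $B'=C_2\cup C_3$ and $z\in C_2$. (The arcs $C_1$ and $C_3$ may overlap modulo $m$, which does no harm.) By~\eqref{eq:peel},
\begin{align*}
\rho-1=h(B\setminus z)&\geq h(C_2\setminus z)+|F\cap C_1|,\\
\rho=h(B')&\geq h(C_3)+|F\cap C_2|.
\end{align*}
Security at $B'$ gives $h(C_2\setminus z)+h(C_3)\geq h(B'\setminus z)=\rho$. Adding the three inequalities yields $|F\cap B|\leq\rho-1$.
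\end{IEEEproof}

Each index lies in $t$ windows, and $|F|=|L|=n$. Averaging Lemma~\ref{lem:count} over the $m$ windows gives
\begin{align}
nt/m\leq\rho-\epsilon,
\label{eq:average}
\end{align}
where $\epsilon:=1/2$ if no index is universal and $\epsilon:=0$ otherwise.

\paragraph{Combining the Bounds}
Let $\theta:=R/n$, so that $\theta\leq f$ by~\eqref{eq:send}. If $\theta>1$, then~\eqref{eq:send} puts at least two elements of $L$ in every $A_i$. Hence $R>n\geq2m/s$, which exceeds both claimed bounds. If $\theta\leq1$, then~\eqref{eq:average} gives
\begin{align*}
\frac{Rs}{m}=\rho+f-\theta\,\frac{nt}{m}
\geq(1-\theta)\rho+\theta(1+\epsilon).
\end{align*}
The right side is at least $\min(\rho,1+\epsilon)$. By Lemma~\ref{lem:equal}, we get $R\geq m/s$ always, and $R\geq3m/(2s)$ if $t\nmid m$ and no index is universal.

\paragraph{Final Step}
It remains to treat $t\nmid m$ with a universal index $z$. Then $z\in F\cap L$, so $z+t\in L$. No $y\in[z+1:z+t-1]$ is in $L$, because $d(B_y)=z$. Since $L$ meets every $A_i$, we get $t\leq s$, that is, $m\leq2s$. We are therefore done if $R\geq3$. (This always holds for scalar linear codes, where $R$ is an integer larger than $\rho\geq2$.)

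Suppose $R<3$. Then $f<1$ and $n\geq R/f=1+\rho/f>3$. Also $\rho<3$, so $|L\cap B|\leq2$ for every window. Averaging gives $s/m\geq1-2/n$.

For a window $B$ containing $z$ and any $y\in B\setminus z$,
\begin{align*}
h(B\setminus\{y,z\})\geq h(B\setminus y)-1=\rho-1=h(B\setminus z).
\end{align*}
So any two neighbors in the list $B_z\setminus z,\ldots,B_{z+t-1}\setminus z$ have the same rank as their intersection. The whole list thus has one closure $Z$, of rank $\rho-1\geq1$. Its first set lies in both $B_{z-1}$ and $B_z$, and its last set lies in $B_{z+t}$. These three windows belong to three consecutive runs, whose closures therefore contain $Z$. Lemma~\ref{lem:send} gives $1\leq(n-3)f$. As $n\geq4$ is an integer,
\begin{align*}
\frac{Rs}{m}&\geq\Big(2+\frac{1}{n-3}\Big)\Big(1-\frac2n\Big)\\
&=\frac32+\frac{(n-4)(n-5)}{2n(n-3)}\geq\frac32.
\end{align*}
This proves the lower bounds of Theorem~\ref{thm:main}.

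\section{Achievable schemes}
\label{sec:achievability}

We regard messages as elements of $\mathbb{F}_{2^\kappa}$ and use the following parity test. Suppose a user with window $B$ is given some sums of messages. Let $G\subseteq B$ contain an even number of terms of each sum. Adding one constant to all messages in $G$ changes nothing that the user sees. Hence each $w_y$ with $y\in G$ is independent of the user's view.

In particular, the sums of disjoint pairs of messages meet the decoding and security constraints if every $A_i$ \emph{splits} exactly one pair, meaning that it contains just one member of that pair. The user decodes the other member. Every other missing message is unpaired or is paired within the window, and so passes the test.

\paragraph{$\frac{m}{m-s}\in\mathbb{Z}$}
We use the coded exchange of~\cite{d2d}; see also~\cite{decentralized}. Let $p:=m/t$ and $\kappa:=p-1$. Every user lacks exactly one of $w_t,w_{2t},\ldots,w_{pt}$. Label the bits of $w_{kt}$ as $w_{kt,j}$, $j\in[p]\setminus k$. For each $j\in[p]$, one user lacking $w_{jt}$ sends $\sum_{k\neq j}w_{kt,j}$. A user lacking $w_{kt}$ recovers $w_{kt,j}$ from transmission $j$, and none of its other missing messages appears in the code. The length is $p/(p-1)=m/s$.

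\paragraph{$\frac{m}{2s}\in\mathbb{Z}$ and $s\geq3$}
We use the scheme of~\cite{source}, in the form illustrated for $s=6$ in~\cite[Sec.~V-B]{sequel}. Send the sums over the pairs
\begin{align*}
\{0,1\},\qquad\{2,s\},\qquad\{s+1,s+2\}
\end{align*}
and over their translates by multiples of $2s$. These $3m/(2s)$ pairs are disjoint, and each lies in a side information set.

The set $A_i$ splits a pair $\{a,b\}$, $a<b$, if and only if exactly one of $i$ and $i+s$ lies in $[a+1:b]$. These intervals are disjoint. Their union consists of the residues $\{1\}\cup[3:s]\cup\{s+2\}$ modulo $2s$, which represent each class modulo $s$ once. So exactly one of $i$ and $i+s$ lies in the union, and $A_i$ splits exactly one pair.

\paragraph{Even $m$, $s\geq3$ and $\frac{m}{m-s}\notin\mathbb{Z}$}
We transmit on the same arcs as~\cite{source}, with Reed--Solomon coefficients~\cite{rs} to make the verification short. Let $q:=m/2$ and $r:=\lceil s/2\rceil-1\geq1$. For $k\in[q]$ put
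\begin{align*}
v_k:=\begin{cases}
w_{2k-1}+w_{2k},&s\text{ odd},\\
w_{2k-1}+w_{2k}+w_{2k+1},&s\text{ even}.
\end{cases}
\end{align*}

First suppose that all the $v_k$ are revealed. For odd $s$, each $A_i$ splits exactly one pair, so decoding and security hold. For even $s$, $t$ is even, and $t\geq4$ because $t\nmid m$. Up to the reflection $y\mapsto-y$, which permutes the $v_k$, a window has the form $[2a+1:2a+t]$. Its user decodes $w_{2a+1}$ from $v_a$. The rest of the window is a union of triples $\{2k,2k+1,2k+2\}$, each of which passes the parity test.

It now suffices to convey $v_1,\ldots,v_q$ to every user by sending only functions of them. Any $r$ cyclically consecutive $v_k$ involve $s-1$ consecutive messages starting at an odd index. Hence each such block is known to some user, and each user knows such a block.

Take $2^\kappa\geq q$ and distinct $\alpha_1,\ldots,\alpha_q\in\mathbb{F}_{2^\kappa}$. For $k\in[q-r+1]$, let $P_k$ be the polynomial of degree less than $r-1$ with $P_k(\alpha_j)=v_j$ for $j\in[k:k+r-2]$, where $P_k=0$ if $r=1$. Send
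\begin{align*}
v_{k+r-1}-P_k(\alpha_{k+r-1}),
\end{align*}
which is a linear function of one block. If all transmissions vanish, the $P_k$ equal one polynomial $P$, and $v_j=P(\alpha_j)$ for all $j$. If $r$ of the $v_j$ vanish as well, then $P=0$. By linearity, each user can therefore recover all the $v_j$. The length is $q-r+1=m/2+2-\lceil s/2\rceil$. This completes the proof of Theorem~\ref{thm:main}.

\section{Infeasible cases}
\label{sec:infeasible}

In every case of Theorem~\ref{thm:infeasible} we have $t\geq2$ and $t\nmid m$. Suppose a valid code exists, and keep the notation of Section~\ref{sec:converse}.

\paragraph{$s\leq3$}
If both $y$ and $y+1$ were in $L$, then by Lemma~\ref{lem:equal} $d(B_y)$ would be both the first and the last index of $B_y$. So $L$ has no two adjacent elements, and $n\leq\lfloor m/2\rfloor$. For $y\in L$, the arc $[y-1:y+1]$ contains a side information set and only one element of $L$. By~\eqref{eq:send}, $f\leq1$ and $R\leq\lfloor m/2\rfloor$. This contradicts $R\geq3m/(2s)$ when $s\leq2$, and also when $s=3$ and $m$ is odd.

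\paragraph{$s=m-2$ and odd $m$}
Each user decodes exactly one of the two ends of its window. Hence $m=|F|+|L|=2n$, a contradiction.

\begin{thebibliography}{99}

\bibitem{ic}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.

\bibitem{picod}
S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp.~6192--6203, 2015.

\bibitem{fujishige}
S.~Fujishige, ``Polymatroidal dependence structure of a set of random variables,'' \emph{Inf. Control}, vol.~39, pp.~55--72, 1978.

\bibitem{d2d}
M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, 2016, arXiv:1405.5336.

\bibitem{kv}
R.~Koetter and A.~Vardy, ``The structure of tail-biting trellises: Minimality and basic principles,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~9, 2003.

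\bibitem{decentralized}
T.~Liu and D.~Tuninetti, ``Decentralized pliable index coding,'' in \emph{Proc. IEEE ISIT}, 2019, arXiv:1904.05272.

\bibitem{private}
T.~Liu and D.~Tuninetti, ``Private pliable index coding,'' arXiv:1904.04468, 2019.

\bibitem{sequel}
T.~Liu and D.~Tuninetti, ``Optimal linear coding schemes for the secure decentralized pliable index coding problem,'' arXiv:2010.10494, 2020.

\bibitem{source}
T.~Liu and D.~Tuninetti, ``Secure decentralized pliable index coding,'' in \emph{Proc. IEEE ISIT}, 2020, arXiv:2001.03810.

\bibitem{tight}
T.~Liu and D.~Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, pp.~2642--2657, 2020.

\bibitem{target}
A.~Padmanabhan, D.~A. Bindhu, N.~S. Karat, and S.~Sasi, ``Secure decentralized pliable index coding for target data size,'' arXiv:2602.03579, 2026.

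\bibitem{embedded}
A.~Porter and M.~Wootters, ``Embedded index coding,'' arXiv:1904.02179, 2019.

\bibitem{rs}
I.~S. Reed and G.~Solomon, ``Polynomial codes over certain finite fields,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~8, no.~2, pp.~300--304, 1960.

\bibitem{sasi}
S.~Sasi and B.~S. Rajan, ``On pliable index coding,'' arXiv:1901.05809, 2019.

\end{thebibliography}

\end{document}
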